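\documentclass[3p,12pt,times,fleqn]{elsarticle}
\usepackage{amsmath,amssymb}

\def\CC{{\mathbb C}}
\def\ZZ{{\mathbb Z}}
\def\PP{{\mathbb P}}
\def\cE{{\mathcal E}}
\def\cL{{\mathcal L}}
\def\cM{{\mathcal M}}
\def\cO{{\mathcal O}}
\def\cP{{\mathcal P}}
\def\cR{{\mathcal R}}
\def\cS{{\mathcal S}}
\def\cV{{\mathcal V}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}
\newproof{pf}{Proof}

\journal{}

\begin{document}
\begin{frontmatter}
\title{Asymptotically minimal determinantal representations\\ of multivariate polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix the number of variables $k\ge3$ and let $n\to\infty$. We prove that the smallest $m$ such that every complex polynomial of degree at most $n$ can be written as $\det(A_0+x_1A_1+\cdots+x_kA_k)$ with $m\times m$ matrices is
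\[
(1+o(1))\sqrt{\frac{2\,n^k}{(k-1)\,k!}}.
\]
If the matrices have to be symmetric, the answer is larger by the factor $\sqrt2+o(1)$. This is an asymptotic counterpart, for more than two variables, of Dixon's theorem from 1902, in which symmetry costs nothing. The growth rate $n^{k/2}$ was known, but the constants were not. The upper bounds come from a triangular ansatz in which almost every position carries $k-1$ independent parameters, and they give real matrices for real polynomials. The lower bounds hold for all representations of a generic polynomial and come from counting lines on varieties of almost nilpotent matrices.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $\cP_{k,n}$ be the space of polynomials
\[
p(x_1,\ldots,x_k)=\sum_{|\alpha|\le n}p_\alpha x^\alpha,\qquad p_\alpha\in\CC .
\]
Its dimension is $\binom{n+k}{k}$. A \emph{determinantal representation} of $p$ of order $m$ is an identity
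\begin{equation}\label{eq:detr}
p=\det(A_0+x_1A_1+\cdots+x_kA_k),\qquad A_0,\ldots,A_k\in\CC^{m\times m}.
\end{equation}
It is \emph{symmetric} if $A_i^T=A_i$ for all $i$. We write $m_1(k,n)$ for the least order that suffices for every $p\in\cP_{k,n}$, and $m_2(k,n)$ for the corresponding number for symmetric representations.

Dixon's theorem \cite{Dixon} gives $m_1(2,n)=m_2(2,n)=n$, and Plestenjak \cite{Ples} showed that, for a square-free bivariate polynomial, order $n$ is reached by a simple triangular ansatz. In three or more variables, apart from a few cases of low degree, a generic polynomial has no representation of order $n$ \cite{Dickson}. For fixed $k$ the minimal order grows like $n^{k/2}$, by a parameter count and the construction in \cite{Jan}. We determine it up to a factor $1+o(1)$, with and without symmetry. For $\sigma\in\{1,2\}$ let
\begin{equation}\label{eq:mu}
\mu_\sigma(k,n):=\sqrt{\frac{2\sigma\, n^k}{(k-1)\,k!}}.
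\end{equation}
Throughout the paper, $\sigma=1$ refers to arbitrary matrices and $\sigma=2$ to symmetric matrices.

\begin{thm}\label{thm:main}
Fix $k\ge3$ and $\sigma\in\{1,2\}$. Then $m_\sigma(k,n)=(1+o(1))\,\mu_\sigma(k,n)$ as $n\to\infty$. More precisely, the following holds, where representations are required to be symmetric if $\sigma=2$.
\begin{enumerate}
\item[(a)] Every $p\in\cP_{k,n}$ has a representation of order at most $(1+o(1))\,\mu_\sigma(k,n)$, where $o(1)$ does not depend on $p$. If $p$ is real, the matrices can be chosen real.
\item[(b)] For every $n\ge1$ and every $p$ outside a proper Zariski closed subset of $\cP_{k,n}$, all representations of $p$ have order at least $\mu_\sigma(k,n)-3n$.
\end{enumerate}
\end{thm}

For trivariate polynomials the two orders are thus asymptotic to $\sqrt{n^3/6}$ and $\sqrt{n^3/3}$. Since $\mu_1(2,n)=n$, the formula for arbitrary matrices continues Dixon's value. The formula for symmetric matrices does not: for every $k\ge3$, symmetry asymptotically costs a factor $\sqrt2$.

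One reason to ask for the minimal order is the rootfinding method of Plestenjak and Hochstenbach \cite{PH}. When each of $k$ polynomial equations is replaced by a representation \eqref{eq:detr}, the system becomes a $k$-parameter eigenvalue problem with operator determinants of order $m^k$. The cost of the method is governed by this number, and Theorem~\ref{thm:main} says how far it can be reduced for large degrees. A second reason comes from complexity theory, where the least order of a representation of $p$ is called its determinantal complexity. In that language we find the asymptotics of both the generic and the maximal determinantal complexity in a fixed number of variables.

Section~\ref{sec:over} reviews earlier bounds and the ideas that we borrow. Section~\ref{sec:prelim} collects some elementary constructions, which are used in Section~\ref{sec:upper} to prove part (a). Part (b) is proved in Section~\ref{sec:lower} for arbitrary matrices and in Section~\ref{sec:sym} for symmetric ones. Section~\ref{sec:conc} lists what remains open.

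\section{Overview of existing bounds}\label{sec:over}

Every polynomial has a determinantal representation \cite{Valiant}, and even a symmetric one \cite{HMV}. For fixed $k$, the symmetric representations of Quarez \cite{Quarez} have order $\cO(n^k)$. Boralevi, van Doornmalen, Draisma, Hochstenbach, and Plestenjak \cite{Jan} studied \emph{uniform} representations, whose entries are affine functions of the coefficients of $p$, and proved that their minimal order lies between two constant multiples of $n^{k/2}$. Their construction can be made symmetric at the price of a constant factor, in the spirit of \cite{GKKP}.

For representations that may depend on $p$ in any way, the classical parameter count (see \cite{Dickson}) gives
\begin{equation}\label{eq:count}
\binom{n+k}{k}\le (k-1)m^2+2 .
\end{equation}
This bound and its symmetric version both fall short of Theorem~\ref{thm:main} by the factor $\sqrt2$. The reason is that \eqref{eq:count} counts all pencils of order $m$, although very few of them have a determinant of degree $n\ll m$. Recent lower bounds on determinantal complexity, such as \cite{KV,Shesh}, concern explicit polynomials such as power sums in many variables, which is a different question. We know of no $k\ge3$ for which either leading constant had been found.

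Our construction starts from two features of \cite{Ples}. The first is a triangular ansatz in which each auxiliary polynomial may depend on all previous ones, so that the determinant is nonlinear in the parameters. The second is the use of linear forms $x-\xi y$ with distinct values of $\xi$. For a small remainder we use the two-block construction of \cite[Section~5]{Jan}, which is related to the evaluation scheme of Paterson and Stockmeyer \cite{PS}. The new ingredient is a grading by a finite group, which splits the Jacobian of the ansatz into blocks whose ranks can be verified separately.

For the lower bound, recall that a linear space of nilpotent $m\times m$ matrices has dimension at most $\binom m2$ \cite{Gerst}, and at most $m^2/4$ if the matrices are symmetric \cite{MR}. We need bounds of the same size for nonlinear families of pencils with a few nonzero eigenvalues. The closest results concern nilpotent matrices without symmetry: the dimension of the variety of nilpotent pencils \cite{CM}, and Legendrian families of lines on contact manifolds \cite{Kebekus} and on nilpotent orbit closures \cite{Kwon}. The resolutions in Sections~\ref{sec:lower} and \ref{sec:sym} are adapted from the standard resolutions of nilpotent orbit closures, see \cite{KP,Pan}.

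\section{Preliminary constructions}\label{sec:prelim}

It is convenient to describe a triangular ansatz by a graph. A \emph{network}, also known as an algebraic branching program, is a directed acyclic graph with a source $s$ and a sink $t\ne s$, whose edges are labelled by polynomials of degree at most one. The weight of a path is the product of its labels. The \emph{value} of the network is the sum of the weights of all paths from $s$ to $t$, and its \emph{size} is the number of vertices. Let $X_{uv}$ be the sum of the labels of the edges from $u$ to $v$. The network is \emph{symmetric} if its vertices have an involution $v\mapsto\bar v$ with $\bar s=t$ and $X_{uv}=X_{\bar v\bar u}$.

Networks are added by identifying their sources and identifying their sinks, and this preserves symmetry. By adding a network for $f/2$ and its reverse we get a symmetric network for $f$ of at most twice the size. The next lemma is standard, cf.\ \cite{GKKP,Valiant}.

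\begin{lem}\label{lem:det}
If $f$ is the value of a network of size $N$, then every scalar multiple of $f$ has a representation of order $N+2$. It can be chosen symmetric if the network is symmetric, and real if the labels and the scalar are real.
\end{lem}

\begin{pf}
The matrix $X$ is nilpotent, so $\det(I-X)=1$ and $f={\bf e}_s^T(I-X)^{-1}{\bf e}_t$, where ${\bf e}_s$ and ${\bf e}_t$ are unit vectors. If the network is symmetric and $J$ is the permutation matrix of the involution, then $(I-X)J$ is symmetric and $J{\bf e}_t={\bf e}_s$. Taking Schur complements gives
\[
\det\left[\begin{matrix}0&-{\bf e}_s^T\\ {\bf e}_t&I-X\end{matrix}\right]=f,\qquad
\det\left[\begin{matrix}0&{\bf e}_t^T\\ {\bf e}_t&(I-X)J\end{matrix}\right]=\pm f .
\]
A further diagonal block of order one supplies the scalar. \qed
\end{pf}

A set of polynomials is \emph{generated at cost $N$} if there is a labelled acyclic graph with a source and at most $N$ vertices, in which each of these polynomials is the sum of the weights of all paths from the source to some vertex. A linear combination of polynomials that are already generated costs one more vertex, and so does a multiplication by a linear form.

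From now until the end of Section~\ref{sec:upper}, $k\ge3$ is fixed and $n\to\infty$.

\begin{lem}\label{lem:cheap}
Any $\cO(n^{k/2-1})$ monomials of degree at most $2n$ in $k$ given linear forms can be generated at cost $o(n^{k/2})$.
\end{lem}

\begin{pf}
Round all exponents down to multiples of $v=\lceil n/\log n\rceil$. This leaves $\cO(\log^kn)$ different monomials, each of cost $\cO(n)$. Each of the original monomials then needs at most $kv$ multiplications. The total is $\cO(n\log^kn+n^{k/2}/\log n)$. \qed
\end{pf}

Put $h=k-2$ and rename the variables as $x,y,z_1,\ldots,z_h$. Given a positive integer $q$, we call a monomial $x^iy^jz^\beta$ \emph{interior} if its degree is at most $n$ and $\beta_1,\ldots,\beta_h\ge q$. The main construction will match the coefficients of the interior monomials. The next lemma takes care of the rest.

\begin{lem}\label{lem:boundary}
Fix $0<\eta<1$ and let $q=\cO(\sqrt n)$. For large $n$, every polynomial $r$ of degree at most $(1+\eta)n$ without interior monomials is the value of a network of size at most $3^k\sqrt\eta\,n^{k/2}$. The network is real if $r$ is real.
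\end{lem}

\begin{pf}
Let $u=\lceil(\sqrt\eta\,n^{k/2})^{1/(k-1)}\rceil$. As $1/2<k/(2k-2)<1$, we have $q\le u=o(n)$. With $w=(y,z_1,\ldots,z_h)$, factor each monomial of $r$ as
\[
w^\alpha\cdot x^iw^{u\gamma},\qquad \alpha\in\{0,\ldots,u-1\}^{k-1}.
\]
The first factors are generated at cost $u^{k-1}=(1+o(1))\sqrt\eta\,n^{k/2}$.

At most $(3n/u)^{k-1}\le 3^{k-1}\eta^{-1/2}n^{k/2-1}$ vectors $\gamma$ occur. For each of them we generate the second factor with the smallest $i$ by Lemma~\ref{lem:cheap}, and the others by repeated multiplication by $x$. If no coordinate of $\gamma$ is zero, then the monomial has degree greater than $n$, because it is not interior. Hence $n-ku<i+u|\gamma|\le(1+\eta)n$, and $\eta n+ku$ multiplications suffice. The other $\cO((n/u)^{k-2})=o(n^{k/2-1})$ vectors $\gamma$ need at most $2n$ multiplications each. So the second factors cost at most $(3^{k-1}\sqrt\eta+o(1))n^{k/2}$.

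Reverse the graph of the second factors, so that its source becomes a sink. For each monomial of $r$, join its first factor to its second factor by an edge labelled with the coefficient. The resulting network has value $r$. \qed
\end{pf}

\section{Determinantal representation for an arbitrary polynomial}\label{sec:upper}

We begin with an informal outline. Almost all vertices of the network lie on long chains, and along each chain we multiply by a fixed form $x-\xi y$. Almost any two of these vertices are joined by an edge whose label is an unknown combination of $1,z_1,\ldots,z_h$. A network of size $m$ then has about $(k-1)m^2/(2\sigma)$ unknowns, which for $m=\mu_\sigma$ is about the number of coefficients of $p$. The main task is to show that the unknowns act independently to first order. The whole procedure is summarized in Algorithm~\ref{alg:main}.

\medskip\noindent{\it Parameters.}
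Fix an even integer $\kappa\ge6$. Implied constants may depend on $k$ and $\kappa$, and $n$ is assumed to be large. Let $L=\lceil n/\kappa^2\rceil$, and let $q$ be the least positive multiple of $k-1$ such that
\begin{equation}\label{eq:q}
\Big(\frac12-\frac2\kappa\Big)\frac{q^h}{\sigma(k-1)}\ \ge\ \frac{(n+2L)^k}{k!\,L^2q^h}.
\end{equation}
Then $q$ has the exact order $\sqrt n$, so $q\le L$, and the ratio of the two sides of \eqref{eq:q} tends to one. Consider the groups
\[
G=(\ZZ/q\ZZ)^h,\qquad H=\{a\in G:\ a_1+2a_2+\cdots+ha_h\equiv0 \pmod{k-1}\}.
\]
The zero vector $\epsilon_0$ and the unit vectors $\epsilon_1,\ldots,\epsilon_h$ represent the $k-1$ cosets of $H$. Thus $|H|=q^h/(k-1)$ and
\begin{equation}\label{eq:size}
L\,|H|=(1+o(1))\,(1+2/\kappa^2)^{k/2}(1-4/\kappa)^{-1/2}\,\mu_\sigma(k,n).
\end{equation}
In exponents, elements of $G$ stand for their representatives in $\{0,\ldots,q-1\}^h$. We put $z_0=1$.

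\medskip\noindent{\it Colours.}
To each \emph{colour} $c\in\{1,\ldots,\kappa\}$ we assign the form
\[
\ell_c=x-\xi_cy,\qquad \xi_c=\min(c,\kappa+1-c).
\]
Two colours $c,c'$ are \emph{admissible} if $c\ne c'$ and $c+c'\le\kappa$. In that case $\ell_c$ and $\ell_{c'}$ are linearly independent. Given a colouring $a\mapsto c(a)$ of $H$, a pair of elements is admissible if their colours are. When we count pairs, they are ordered if $\sigma=1$ and unordered if $\sigma=2$.

\begin{lem}\label{lem:colour}
There is a colouring of $H$ in which each colour is used $(1/\kappa+o(1))|H|$ times and each $g\in H$ is the sum of at least $\big(\frac12-\frac{3}{2\kappa}\big)|H|/\sigma$ admissible pairs.
\end{lem}

\begin{pf}
Choose the colours independently and uniformly. For a given $g$, the equation $2a=g$ has at most $2^h$ solutions, and the other elements of $H$ split into disjoint sets $\{a,g-a\}$. These sets are admissible independently of each other, each with probability $\big(\binom\kappa2-\frac\kappa2\big)/\kappa^2=\frac12-\frac1\kappa$. By Hoeffding's inequality, the probability that the bound fails for $g$ is exponentially small in $|H|$. A union bound over $g$ and the law of large numbers finish the proof. \qed
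\end{pf}

Fix such a colouring. We enlarge $H$ to a coloured set $\widehat H$, by adding $o(|H|)$ idle elements, so that all colours are equally frequent. Then we choose an involution $a\mapsto\bar a$ of $\widehat H$ with $c(\bar a)=\kappa+1-c(a)$.

\medskip\noindent{\it The ansatz.}
Let $\cS$ be the span of all products
\begin{equation}\label{eq:hub}
\ell_c^{Li}\,\ell_{c'}^{Lj}\,z^{q\gamma},\qquad i,j\ge0,\quad\gamma\in\ZZ_{\ge0}^h,\quad 1\le c,c'\le\kappa,
\end{equation}
of degree at most $n/2+L$. For $a\in H$ we take polynomials $\phi_a,\psi_a\in\cS$, to be specified in Lemma~\ref{lem:rank}, with $\psi_a=\phi_a$ if $\sigma=2$. We set
\[
f_a=z^a\phi_a,\qquad \widetilde f_a=z^a\psi_a ,
\]
and $f_a=\widetilde f_a=0$ for idle $a$. The space $\cS$ is spanned by $\cO((n/q)^h)=\cO(n^{k/2-1})$ products, which cost $o(n^{k/2})$ by Lemma~\ref{lem:cheap}, applied once for each $(c,c')$. The linear combinations and the factors $z^a$ cost $\cO(q|H|)=\cO(n^{(k-1)/2})$ more. So all $f_a$ are generated at cost $o(n^{k/2})$, and the same is true for all $\widetilde f_a$.

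The network consists of the following parts.
\begin{enumerate}
\item[(i)] A graph with source $s$ that generates the $f_a$, and the reverse of a graph that generates the $\widetilde f_a$, whose sink is $t$. If $\sigma=2$, these are mirror images of each other.
\item[(ii)] For each $a\in\widehat H$, a chain $(a,0)\to(a,1)\to\cdots\to(a,L-1)$ with all edges labelled $\ell_{c(a)}$. We put $\overline{(a,i)}=(\bar a,L-1-i)$.
\item[(iii)] For each $a\in H$, an edge from the vertex of $f_a$ to $(a,0)$ and an edge from $\overline{(a,0)}$ to the vertex of $\widetilde f_a$, both labelled $1$.
\item[(iv)] For all $a,b\in H$ with admissible colours and all $0\le i,j<L$, a \emph{cross edge}
\[
(a,i)\longrightarrow\overline{(b,j)}\qquad\hbox{labelled}\qquad \sum_{\nu=0}^h\theta_{abij\nu}\,z_\nu .
\]
The numbers $\theta_{abij\nu}$ are the unknowns. If $\sigma=2$, we identify $\theta_{abij\nu}$ with $\theta_{baji\nu}$.
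\end{enumerate}
A cross edge leads to a chain of larger colour, since $c(a)<\kappa+1-c(b)=c(\bar b)$. Hence the graph is acyclic, and a path meets at most $\kappa$ chains. For $\sigma=2$ the network is symmetric, because $\ell_{c(\bar a)}=\ell_{c(a)}$. Its value $F(\theta)$ depends polynomially on $\theta$, and its degree in $x,y,z$ satisfies
\begin{equation}\label{eq:deg}
\deg F(\theta)\le 2(n/2+L+hq)+\kappa L\le(1+2/\kappa)\,n .
\end{equation}

The paths without cross edges give
\begin{equation}\label{eq:F0}
F(0)=\sum_{c=1}^\kappa\ \ell_c^{L-1}\sum_{a:\ c(a)=c}f_a\widetilde f_{\bar a}.
\end{equation}
This polynomial is also the value of a network of size $o(n^{k/2})$. Indeed, each of the $\kappa$ inner sums is obtained from a copy of (i) by joining $f_a$ directly to $\widetilde f_{\bar a}$, and the factor $\ell_c^{L-1}$ then needs only one chain.

The paths with exactly one cross edge give
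\begin{equation}\label{eq:jac}
\frac{\partial F}{\partial\theta_{abij\nu}}(0)=\sigma\, z^{a+b+\epsilon_\nu}\,\phi_a\psi_b\;\ell_{c(a)}^{\,i}\,\ell_{c(b)}^{\,j},
\end{equation}
where the exponent of $z$ is a sum of integer vectors. Let $\Pi$ be the coordinate projection onto the span $\mathcal I$ of the interior monomials.

\begin{lem}\label{lem:rank}
For a generic choice of the polynomials $\phi_a$ and $\psi_a$, the linear map $\Pi\circ F'(0)$ is onto $\mathcal I$. In particular, this holds for some real choice.
\end{lem}

\begin{pf}
Grade the polynomials by $G$, giving $x^iy^jz^\beta$ the degree $\beta \bmod q$. The elements of $\cS$ have degree zero, so \eqref{eq:jac} is homogeneous of degree $a+b+\epsilon_\nu$. Thus $\Pi\circ F'(0)$ is block diagonal, with one block for each $g\in G$. Surjectivity of a block is a Zariski open condition on the vector space of all choices of $\phi_a$ and $\psi_a$. It therefore suffices to make each block surjective by a choice that \emph{may depend on $g$}.

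Fix $g$, and let $\nu$ be the index with $g-\epsilon_\nu\in H$. The columns of the block come from the admissible pairs with $a+b=g-\epsilon_\nu$. In such a pair $a\ne b$, and each element determines the other. Hence each of the polynomials $\phi_a,\psi_b$ occurs at most once, and the products $\phi_a\psi_b$ can be prescribed independently for different pairs. Each of them can be made equal to any product \eqref{eq:hub} of degree at most $n$. Indeed, such a product consists of factors $\ell_c^L$, $\ell_{c'}^L$, and $z_1^q,\ldots,z_h^q$ of degree at most $L$, so it splits into two products of degree at most $n/2+L$.

The target of the block is the sum of the spaces $z^\beta\,\CC[x,y]_{\le n-|\beta|}$, where $\beta\equiv g$, $|\beta|\le n$, and all coordinates of $\beta$ are at least $q$. Call $(i',j',\beta)$ a \emph{tile} if $\beta$ is such a vector, $i',j'\ge0$, and $L(i'+j')+|\beta|\le n$. The boxes
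\[
[Li',Li'+L)\times[Lj',Lj'+L)\times(\beta_1-q,\beta_1]\times\cdots\times(\beta_h-q,\beta_h]
\]
are disjoint and lie in a simplex of volume $(n+2L)^k/k!$. So the number of tiles is at most the right side of \eqref{eq:q}. By Lemma~\ref{lem:colour}, the number of available pairs exceeds it by at least $|H|/(2\kappa\sigma)$, which tends to infinity. Each $\beta$ has at most $(\kappa^2+1)^2$ tiles, and there are at most $\kappa^2$ pairs of colours. Going through the vectors $\beta$ one at a time, we can therefore assign distinct pairs $(a,b)$ to all tiles in such a way that the tiles with the same $\beta$ receive pairs with the same colours $(c,c')$.

Suppose that $(a,b)$ is assigned to $(i',j',\beta)$. The coordinates of the integer vector $\beta-a-b-\epsilon_\nu$ are multiples of $q$ and are greater than $-q$, so this vector equals $q\gamma$ with $\gamma\ge0$. We prescribe $\phi_a\psi_b=\ell_c^{Li'}\ell_{c'}^{Lj'}z^{q\gamma}$. The derivatives \eqref{eq:jac} of this pair become
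\[
\sigma\,z^\beta\,\ell_c^{Li'+i}\,\ell_{c'}^{Lj'+j},\qquad 0\le i,j<L .
\]
For a fixed $\beta$ we obtain all $z^\beta\ell_c^{\,i}\ell_{c'}^{\,j}$ with $i+j\le n-|\beta|$. These span $z^\beta\,\CC[x,y]_{\le n-|\beta|}$, because $\ell_c$ and $\ell_{c'}$ are independent. So the block is surjective. \qed
\end{pf}

\begin{alg}\rm\label{alg:main}
The input is $p\in\cP_{k,n}$, $\sigma\in\{1,2\}$, and an even $\kappa\ge6$, where $n$ is sufficiently large in terms of $k$ and $\kappa$. Steps 1 and 2 do not depend on $p$.
\begin{enumerate}
\item Choose a colouring as in Lemma~\ref{lem:colour} and real $\phi_a,\psi_a$ as in Lemma~\ref{lem:rank}.
\item Compute a real right inverse $T$ of $\Pi\circ F'(0)$.
\item For a sufficiently small $\varepsilon>0$, start from $v=0\in\mathcal I$ and iterate
\[
v\ \leftarrow\ v-\Pi\big(F(Tv)-F(0)-\varepsilon p\big).
\]
Put $\theta=Tv_*$, where $v_*$ is the limit.
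\item Compute the residual $r=\varepsilon p-F(\theta)+F(0)$.
\item Add the network (i)--(iv), the small network for $-F(0)$ from \eqref{eq:F0}, and the network for $r$ from Lemma~\ref{lem:boundary}. If $\sigma=2$, symmetrize the last two first.
\item Return the matrices of Lemma~\ref{lem:det} for the scalar $1/\varepsilon$.
\end{enumerate}
\end{alg}

\noindent{\it Proof of Theorem~\ref{thm:main}(a).}
The iteration in step 3 has the form $v\leftarrow\varepsilon\Pi p-K(v)$, where $K$ is a real polynomial map with $K(0)=0$ and $K'(0)=0$. On a small closed ball around zero, $K$ has Lipschitz constant at most $1/2$. If $\varepsilon\|\Pi p\|$ is at most half of the radius, the iteration is a contraction of this ball. So $v_*$ exists, it is real if $p$ is real, and $\Pi r=0$. By \eqref{eq:deg}, Lemma~\ref{lem:boundary} applies to $r$ with $\eta=2/\kappa$. The network in step 5 has value $\varepsilon p$, so the output represents $p$. Its order is at most
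\[
L\,|\widehat H|+\sigma\,3^k\sqrt{2/\kappa}\;n^{k/2}+o(n^{k/2}).
\]
By \eqref{eq:size}, the ratio of this bound to $\mu_\sigma(k,n)$ converges as $n\to\infty$, and the limit tends to $1$ as $\kappa\to\infty$. \qed

\begin{rem}\rm
If the interior coefficients could only be varied near those of $F(0)$, we would not reach every $p$. We can subtract $F(0)$ and then rescale because \eqref{eq:F0} needs only $\kappa$ chains, while the main network has $|\widehat H|$ of them.
\end{rem}

\section{Lower bound for a generic polynomial}\label{sec:lower}

The notation of the last two sections is no longer needed. For $m\ge n\ge1$ put
\[
b_1=\binom m2+\binom{n+1}2,\qquad b_2=\frac{m(m+1)}4+mn .
\]

\begin{thm}\label{thm:lower}
Let $k\ge2$ and $n\ge1$. Suppose that the polynomials with a representation of order $m$, symmetric if $\sigma=2$, are Zariski dense in $\cP_{k,n}$. Then $m\ge n$ and
\begin{equation}\label{eq:lower}
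\binom{n+k}k\le n+1+(k-1)\,b_\sigma .
\end{equation}
\end{thm}

Since $\binom{n+k}k\ge n^k/k!$ and $n+1+b_\sigma\le(m+3n)^2/(2\sigma)$, Theorem~\ref{thm:main}(b) follows at once.

Let $\cM$ be the space of all $m\times m$ matrices and $\Gamma=GL_m(\CC)$ if $\sigma=1$. Let $\cM$ be the space of symmetric matrices and $\Gamma=SO_m(\CC)$ if $\sigma=2$. The connected group $\Gamma$ acts on $\cM$ by conjugation. Fix a partition of $m-n$. Let $Y^\circ\subset\cM$ consist of the matrices with $n$ simple nonzero eigenvalues whose Jordan blocks at zero are given by this partition, and let $Y$ be the closure of $Y^\circ$.

Every Jordan form is realized by a complex symmetric matrix, and similar symmetric matrices are orthogonally similar \cite[Chapter~XI]{Gant}. So in both cases $Y^\circ$ consists of the $\Gamma$-conjugates of the matrices $\diag(\lambda_1,\ldots,\lambda_n)\oplus N_0$, with distinct nonzero $\lambda_i$ and a fixed nilpotent $N_0$. (The sign of the determinant of an orthogonal similarity can be changed in the first coordinate.) Hence $Y$ is an irreducible cone, and all $\Gamma$-orbits in $Y^\circ$ have dimension $\dim Y-n$.

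The key estimate concerns the sets
\[
\cL_A=\{B\in\cM:\ A+tB\in Y\ \hbox{for all }t\in\CC\}.
\]
As usual, \emph{very general} means outside countably many proper closed subsets.

\begin{lem}\label{lem:lines}
For a very general $A\in Y$ we have $\dim\cL_A\le b_\sigma$.
\end{lem}

\noindent{\it Proof of Theorem~\ref{thm:lower}, assuming Lemma~\ref{lem:lines}.}
Comparing degrees gives $m\ge n$. If $p(0)\ne0$, a representation of $p$ gives one of $p/p(0)$ with $A_0=I$. In the symmetric case we use a congruence for this. So the variety
\[
\{(A_1,\ldots,A_k)\in\cM^k:\ \deg\det(I+x_1A_1+\cdots+x_kA_k)\le n\}
\]
has an irreducible component $\cV$ that dominates the hyperplane $p(0)=1$ in $\cP_{k,n}$. The connected group $\Gamma\times GL_k(\CC)$ acts on the variety, by conjugation and by linear changes of variables, and therefore preserves $\cV$.

At a general point of $\cV$, the polynomial $\det(I+x_1A_1)$ is general of degree $n$ with constant term one. Thus $A_1$ lies in $Y^\circ$ for one fixed partition, and by $\Gamma$-invariance the projection $\cV\to Y$ onto the first matrix is dominant. By $GL_k$-invariance, $A_1+tA_i\in Y$ for all points of $\cV$, all $t$, and $i\ge2$. So the fibre over $A_1$ lies in $\cL_{A_1}^{k-1}$, and $\dim\cV\le\dim Y+(k-1)b_\sigma$. The determinant is constant on $\Gamma$-orbits, and a general orbit in $\cV$ has dimension at least $\dim Y-n$. Hence $\binom{n+k}k-1\le\dim\cV-(\dim Y-n)$, which gives \eqref{eq:lower}. \qed

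\medskip
To prove Lemma~\ref{lem:lines} we lift lines to a resolution of $Y$. In each of the two cases we shall give a smooth irreducible projective variety $Z$ of flags, a vector subbundle $\cE\subset Z\times\cM$, and a flag $\varphi(A)\in Z$ for every $A\in Y^\circ$, such that:
\begin{enumerate}
\item[(R1)] $\varphi(A)$ does not change when $A$ is scaled, and the pairs $(\varphi(A),A)$ form a constructible subset of $\cE$;
\item[(R2)] the total space of $\cE$ has the same dimension as $Y$.
\end{enumerate}
Call a line $A(t)=t_0A+t_1B$ in $\PP Y$, where $t=(t_0:t_1)\in\PP^1$, \emph{good} if $A(t)\in Y^\circ$ for all but finitely many $t$. Then $t\mapsto\varphi(A(t))$ defines a morphism $\PP^1\to Z$. We pull bundles on $Z$ back to $\PP^1$ without changing their names, so that $A(t)$ is a section of $\cE(1)$, and we put
\begin{equation}\label{eq:delta}
\delta=\rk\cE+\deg\cE+\deg T_Z .
\end{equation}

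\begin{lem}\label{lem:free}
Assume (R1) and (R2). If $b\ge1$ and $\delta\le b$ for every good line, then $\dim\cL_A\le b$ for a very general $A\in Y$.
\end{lem}

\begin{pf}
The pairs $(\varphi(A),A)$ are dense in $\cE$, so the projection $\cE\to Y$ is birational. Let $P$ be the bundle of lines in $\cE$. It is smooth and projective, and $P\to\PP Y$ is an isomorphism over a dense open subset of $\PP Y$ contained in $\PP Y^\circ$. Take $[A]$ very general in this subset, and let $\widetilde A\in P$ be its preimage.

We use two facts about smooth complex projective varieties \cite[Theorems II.3.11 and II.1.7]{Kollar}. First, every nonconstant $f:\PP^1\to P$ through a very general point is free, i.e., $f^*T_P$ is a sum of line bundles of nonnegative degrees. Second, the scheme of morphisms with $f(1:0)=\widetilde A$ has the tangent space $H^0(f^*T_P(-1))$ at $f$. For a free $f$ this space has dimension $\deg f^*T_P$.

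Consider those $f$ with $f(1:0)=\widetilde A$ for which $f^*\cO_P(1)$ has degree one. Each of them projects to a good line $t_0A+t_1B$ with a unique $B\in\cL_A\setminus\CC A$. Conversely, each such line lifts to $P$. The relative Euler sequence $0\to\cO\to\cE\otimes\cO_P(1)\to T_{P/Z}\to0$ gives $\deg f^*T_P=\delta$. So $\cL_A\setminus\CC A$ is covered by the images of countably many varieties of dimension at most $b$. \qed
\end{pf}

\noindent{\it Proof of Lemma~\ref{lem:lines} for $\sigma=1$.}
Let $s$ be the size of the largest Jordan block at zero, with $s=0$ if $m=n$. For $A\in Y^\circ$ let $\varphi(A)$ be the flag of the images
\[
V_j=A^{s-j}\,\CC^m,\qquad V_0\subset V_1\subset\cdots\subset V_s=\CC^m .
\]
Here $\dim V_0=n$, and the numbers $r_j=\dim V_j/V_{j-1}$ for $j\ge1$ are the parts of the conjugate partition. The centralizer of $A$ has dimension $n+\sum r_j^2$, so $\dim Y=m^2-\sum r_j^2$.

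Let $Z$ be the variety of all flags with these dimensions. Then $2\dim Z=m^2-n^2-\sum r_j^2$. Let the fibre of $\cE$ consist of the matrices $X$ with $XV_0\subset V_0$ and $XV_j\subset V_{j-1}$ for $j\ge1$. Property (R1) is clear. The trace form identifies the matrices in $\cE$ that vanish on $V_0$ with the cotangent bundle of $Z$, so there is an exact sequence
\[
0\to T_Z^*\to\cE\to\End V_0\to0 .
\]
Hence $\dim\cE=2\dim Z+n^2=\dim Y$, which is (R2). As $\End V_0$ has degree zero, the two degrees in \eqref{eq:delta} cancel. Using $\sum r_j^2\ge m-n$ we get
\[
\delta=\rk\cE=\tfrac12\Big(m^2+n^2-\sum r_j^2\Big)\le b_1 ,
\]
and Lemma~\ref{lem:free} applies. \qed

\begin{exm}\rm
For $k=3$ and $\sigma=1$, inequality \eqref{eq:lower} simplifies to
\[
m(m-1)\ge\binom{n+1}3 .
\]
A generic trivariate polynomial of degree $100$ therefore needs matrices of order at least $409$. The parameter count \eqref{eq:count} gives only $298$.
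\end{exm}

\section{Lower bound for symmetric matrices}\label{sec:sym}

It remains to prove Lemma~\ref{lem:lines} for $\sigma=2$. The flag of images does not fit the bilinear form $u^Tv$, so we replace it by the weight filtration. The degrees in \eqref{eq:delta} then no longer cancel and have to be estimated.

\medskip\noindent{\it The flags.}
Let $A\in Y^\circ$, and let $R$ be the span of the eigenvectors for the nonzero eigenvalues. Then $\CC^m=R\oplus R^\perp$, and $A$ is nilpotent on $R^\perp$. A Jordan block is self-adjoint for the antidiagonal form. So, by the result on orthogonal similarity quoted above, $R^\perp$ is an orthogonal sum of the spans of Jordan chains $v,Av,\ldots,A^{d-1}v$ with antidiagonal Gram matrices. Give $A^iv$ the weight $2i-d+1$, let $E_j$ be the span of the vectors of weight $j$, and put
\[
e_j=\dim E_j=e_{-j},\qquad g_l=\sum_ie_ie_{l-i},\qquad c_j=e_{j-1}-e_{j+1}\quad(j\ge1).
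\]
Then $AE_j\subset E_{j+2}$, the map $A^j:E_{-j}\to E_j$ is bijective for $j\ge0$, and $E_i\perp E_j$ unless $i+j=0$. The number $c_j\ge0$ counts the chains of length $j$. By the representation theory of $\mathfrak{sl}_2$, the centralizer of $A|_{R^\perp}$ in $\End R^\perp$ has dimension $g_0+g_1$.

The spaces $\bigoplus_{i\ge j}E_i$ depend only on $A$ \cite[Section~1.6]{Deligne}. We let $\varphi(A)$ consist of the isotropic spaces $W_j=\bigoplus_{i\ge j}E_i$ for $j\ge1$, together with $U=W_1\oplus R$.

Let $Z$ be the variety of all isotropic flags $W_1\supset W_2\supset\cdots$ with these dimensions, together with a space $U$ such that $W_1\subset U\subset W_1^\perp$ and $\dim U/W_1=n$. It is a Grassmann bundle over an isotropic flag variety, and it is irreducible because $2\dim W_1\le m-n<m$. For $j\le0$ put $W_j=W_{1-j}^\perp$. On $Z$ we have the bundles
\[
Q_j=W_j/W_{j+1}\cong Q_{-j}^*,\qquad \cR=U/W_1\subset Q_0,
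\]
where $\rk Q_j=e_j$ for $j\ne0$ and $\rk Q_0=e_0+n$. Let $S_l$ and $\Lambda_l$ be the parts of weight $l$ in the symmetric and the exterior square of $\bigoplus_jQ_j$.

Identify $\cM$ with $\Sym^2\CC^m$ and define
\[
\cE=U\cdot U+\sum_{i+j=2}W_i\cdot W_j .
\]
For $A\in Y^\circ$, the part of $A$ acting on $R$ lies in $R\cdot R$, and the nilpotent part lies in $\sum_iE_i\cdot E_{2-i}$. This gives (R1). The bundles $\cE$ and $T_Z$ have filtrations with the following quotients:
\begin{equation}\label{eq:pieces}
\begin{array}{ll}
\cE: & S_l\ \ (l\ge2),\qquad \cR\otimes Q_1,\qquad\Sym^2\cR;\\[1mm]
T_Z: & \Lambda_{-l}\cong\Lambda_l^*\ \ (l\ge1),\qquad\Hom(\cR,Q_0/\cR).
\end{array}
\end{equation}
For the second line, identify $\mathfrak{so}_m$ with $\Lambda^2\CC^m$. The stabilizer of the isotropic flag is then the part of nonnegative weight.

Next we verify (R2). We have $\rk S_l+\rk\Lambda_l=g_l+2ne_l$ for $l\ge1$, and $S_1\cong\Lambda_1$. Since $\sum_le_l=m-n$ and $\sum_lg_l=(m-n)^2$, adding the ranks in \eqref{eq:pieces} gives
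\begin{align*}
\dim\cE&=\sum_{l\ge2}(g_l+2ne_l)+\Big(\frac{g_1}2+ne_1\Big)+ne_1+\binom{n+1}2+ne_0\\
&=\frac{(m-n)^2-g_0-g_1}2+n(m-n)+\binom{n+1}2\ =\ n+\frac{m^2-n-g_0-g_1}2 .
\end{align*}
The map $X\mapsto AX-XA$ on all matrices has rank $m^2-n-g_0-g_1$. It sends skew-symmetric matrices to symmetric ones and vice versa, and these two restrictions are adjoint up to sign for the trace form. So the $SO_m$-orbit of $A$ has dimension equal to half of this rank, and $\dim\cE=\dim Y$.

\medskip\noindent{\it The degrees.}
Take a good line and put $d_j=\deg Q_j=-d_{-j}$ and $\rho=\deg\cR$. The difference $\deg S_l-\deg\Lambda_l$ is zero for odd $l$ and equals $2d_j$ for $l=2j$. Moreover,
\[
\deg\Lambda_1=\sum_{j\ge1}\deg(Q_j\otimes Q_{1-j})=nd_1+\sum_{j\ge1}c_jd_j .
\]
The bundles $\cR\otimes Q_1$, $\Sym^2\cR$, and $\Hom(\cR,Q_0/\cR)$ have degrees $nd_1+e_1\rho$, $(n+1)\rho$, and $-(e_0+n)\rho$. It now follows from \eqref{eq:pieces} that
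\begin{equation}\label{eq:deltasym}
\delta=\rk\cE+2\deg W_1-\sum_{j\ge1}c_jd_j+(e_1+1-e_0)\rho .
\end{equation}

\begin{lem}\label{lem:deg}
On every good line, $\deg W_1\le0$, $-n/2\le\rho\le0$, and $-2d_j\le je_j+n$ for $j\ge1$.
\end{lem}

\begin{pf}
The first inequality holds because $W_1$ is a subbundle of a trivial bundle.

At a general point of the line, $\cR$ is identified with $R$. There the bilinear form is nondegenerate on $\cR$, and the image of $A(t)$ in $(\Sym^2\cR)(1)$ is nondegenerate as well. The two determinants are nonzero sections of $(\det\cR)^{-2}$ and $(\det\cR)^2(n)$. This gives the bounds on $\rho$.

Let $j\ge1$ and $e_j>0$. At a general point, let $N$ be the nilpotent part of $A=A(t)$, and write $\det(\zeta I-A)=\zeta^{m-n}(\chi+\cO(\zeta))$ as $\zeta\to0$. Here $\chi\ne0$ is homogeneous of degree $n$ in $A$. The form $u^TN^jv$ on $W_{-j}$ descends to a nondegenerate form on $Q_{-j}$. Its determinant, multiplied by $\chi$, is a nonzero rational section $\omega$ of the line bundle
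\[
(\det Q_{-j})^{-2}(je_j+n),
\]
which has degree $2d_j+je_j+n$. It suffices to show that $\omega$ has no poles.

Near any point of $\PP^1$, choose an $m\times e_j$ matrix $C$ whose columns are regular sections of $W_{-j}$ that give a frame of $Q_{-j}$. In this frame $\omega=\chi\det(C^TN^jC)$. At a general point $C^TN^lC=0$ for $l>j$, so
\[
C^T(\zeta I-A)^{-1}C=\zeta^{-j-1}\big(C^TN^jC+\cO(\zeta)\big).
\]
Taking a Schur complement, we obtain
\[
\det\left[\begin{matrix}\zeta I-A&C\\ C^T&0\end{matrix}\right]=\pm\,\zeta^{\,m-n-(j+1)e_j}\big(\omega+\cO(\zeta)\big).
\]
The left side is a polynomial in $\zeta$ whose coefficients are regular in $t$. Up to sign, $\omega$ is one of these coefficients, so it is regular. \qed
\end{pf}

\noindent{\it Proof of Lemma~\ref{lem:lines} for $\sigma=2$.}
Summation by parts gives $\sum_{j\ge1}jc_je_j=\sum_{j\ge1}e_{j-1}e_j=g_1/2$, and $\sum_{j\ge1}c_j=e_0+e_1\le m-n$. By \eqref{eq:deltasym} and Lemma~\ref{lem:deg},
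\[
\delta\le\rk\cE+\frac{g_1}4+\frac n2(e_0+e_1)+\frac n2e_0\le\rk\cE+\frac{g_1}4+n(m-n).
\]
As $\rk S_1=g_1/2+ne_1$ and $\rk S_l=\rk S_{-l}$, it follows from \eqref{eq:pieces} that
\[
\rk\cE+\frac{g_1}4\le\sum_{l\ge1}\rk S_l+\binom{n+1}2\le\frac{m(m+1)}4+n^2 .
\]
So $\delta\le b_2$, and Lemma~\ref{lem:free} applies. This completes the proofs of Theorems~\ref{thm:lower} and \ref{thm:main}. \qed

\section{Conclusions}\label{sec:conc}

For every fixed $k\ge3$, the minimal order of determinantal representations of polynomials of degree $n$ is asymptotic to $\mu_1(k,n)$, and to $\sqrt2\,\mu_1(k,n)$ for symmetric matrices. The upper bounds are attained by networks. Hence, for a generic polynomial, a triangular ansatz of the kind used in \cite{Ples} is asymptotically as good as an arbitrary determinant. By Lemma~\ref{lem:det}, the least size of an algebraic branching program that suffices for all of $\cP_{k,n}$ is also $(1+o(1))\,\mu_1(k,n)$.

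The lower bound \eqref{eq:lower} is explicit for all degrees, but the construction is asymptotic. We make no claim that it is competitive for small degrees or numerically stable. The proofs also leave open the second-order term, the case where $k$ grows with $n$, and the question whether smaller matrices suffice if $p$ only has to be a limit of determinants.

\end{document}
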